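\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\calg{\mathcal{G}}
\def\cals{\mathcal{S}}
\def\calw{\mathcal{W}}
\def\caly{\mathcal{Y}}
\def\cald{\mathcal{D}}
\def\call{\mathcal{L}}
\def\calt{\mathcal{T}}
\def\te{\tilde\eta}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence of Parameter Estimators for Monotonic Nonlinearly Parameterized Regressions: A Short Proof via Weighted Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
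In this paper we give a short proof of the convergence theorem of Ortega, Gromov, Nu\~no, Pyrkin and Romero for continuous- and discrete-time estimators of \emph{nonlinearly parameterized regressions}. The key observation is that the discrete-time update is a \emph{weighted mean} of the current error and its image under one fixed contraction. The triangle inequality and a telescoping sum then show that the error vanishes whenever the scalar regressor is not square summable. This single implication contains the three convergence criteria of the original theorem, and it holds for a larger range of gains, which we show to be sharp. In continuous time the sum is replaced by an integral. Three details of the printed statement have to be read as they are used in its original proof, and examples show that it is false otherwise.
\end{abstract}

\section{Introduction and Literature Review}
\label{sec1}

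Regression equations derived from physical models often depend nonlinearly on their parameters. When some components of the nonlinearity form a \emph{monotone} mapping, the dynamic regressor extension and mixing (DREM) procedure of \cite{ARA} isolates these components and leaves a scalar regressor $\Delta$. On this basis, Ortega, Gromov, Nu\~no, Pyrkin and Romero \cite{OGN} designed continuous-time (CT) and discrete-time (DT) estimators for nonlinearly parameterized regression equations (NPRE). Their main result \cite[Propositions 3 and 4]{OGN} says that the estimation error does not grow, and that it tends to zero under conditions on $\Delta$ that do not require persistent excitation.\footnote{All numbering, and all our comments on that work, refer to the arXiv version \cite{OGN}. We have not compared it with the journal article \cite{OGNj}. The applications to identification and control in \cite{OGN} are not revisited here.}

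The CT proof, which goes back to \cite{ARA}, combines a Lyapunov function with the comparison lemma. Most of the work lies in the DT case. There, a Lyapunov difference is expanded in terms of the normalized regressor $\Delta^2/(1+\kappa\Delta^2)$, and three sufficient conditions are treated one after the other. The first is the vanishing of an infinite product. The second, that $\Delta$ has a nonzero limit, is handled by a summability argument and limit theorems. The third is the natural condition $\Delta\notin\ell_2$, familiar from linear regressions \cite[Proposition 2]{OAP}. It is reached only after restricting the Lipschitz constant and solving a quadratic inequality for the gain. The later paper \cite[Proposition 2]{ORA} uses the same expansion and the second of these arguments. These are the simplest published proofs known to us. The estimator of \cite{GLA} is a different one, built on a different hypothesis.

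Our proof brings the following simplifications.
\begin{enumerate}[{\bf S1}]
\item The denominator of the DT update is \emph{cleared} before anything is estimated. The hypotheses are then used once, on a fixed mapping that does not involve $\Delta$, and the normalized regressor plays no role.
\item \emph{One} implication replaces the three DT arguments. The extra restrictions on the Lipschitz constant and on the gain disappear.
\item The CT and DT proofs end in the same way: a nonnegative quantity can only decrease by a finite amount. No differential or difference inequality has to be solved.
\end{enumerate}

The tools are classical. That a short step along a strongly monotone Lipschitz mapping is a contraction is due to Zarantonello \cite{ZAR}. Iteration by weighted means is due to Mann \cite{MAN} and Krasnosel'ski\u{\i} \cite{KRA}; see \cite{DOT} for its use with monotone operators. Telescoping a decreasing distance is a standard device in that literature. Our contribution is to recognize this structure in the estimator of \cite{OGN}, with weights exactly $1$ and $\kappa\Delta^2$. In CT, where the known proof is already short, we keep the Lyapunov function of \cite{ARA,OGN} and only shorten the last step.

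The paper has the following plan. Section \ref{sec2} states the hypotheses and Section \ref{sec3} derives the scalar regression. The convergence proof is in Section \ref{sec4}. Section \ref{sec5}, on which the proof does not depend, contains the examples that delimit the statement, and Section \ref{sec6} concludes.

\medskip
\noindent{\bf Notation.} The Euclidean norm is $|\cdot|$. For a matrix, $P>0$ means symmetric and positive definite, and $\lambda_{\max}\{P\}$ is its largest eigenvalue. We write $\Delta\in\call_2$ if $\int_0^\infty\Delta^2(t)dt<\infty$ and $\Delta\in\ell_2$ if $\sum_{k\ge0}\Delta^2(k)<\infty$. Mappings are continuously differentiable and CT signals are continuous. Formulas without a time argument hold in both CT and DT.

\section{Monotonic Factorizable Regressions}
\label{sec2}

\subsection{Problem formulation}

The data are signals $y\in\rea^n$ and $\Omega\in\rea^{n\times p}$ related by $y=\Omega\cals(\theta)$, where $\cals:\rea^q\to\rea^p$ is known and $\theta\in\rea^q$ is to be estimated. As in \cite{OGN}, exponentially decaying terms caused by initial conditions are left out. Given a change of coordinates $\eta=\cald(\theta)$ with inverse $\cald^I$, put $\calw:=\cals\circ\cald^I$, so that
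\begin{equation}
\label{npre}
y=\Omega\calw(\eta).
\end{equation}
A constant matrix $C\in\rea^{q\times p}$ selects $q$ components $\calg:=C\calw$. For an estimate $\hat\eta$ we write $\te:=\hat\eta-\eta$. The goal is $\te\to0$, which gives $\cald^I(\hat\eta)\to\theta$ by continuity.

\subsection{Monotonicity and Lipschitz assumptions}

The proofs in \cite{OGN} rest on the following two inequalities, the second being needed only in DT.

\begin{assumption}
\label{ass1}
There are a matrix $P>0$ and a constant $\rho>0$ such that
\[
(a-b)^\top P[\calg(a)-\calg(b)]\ge\rho|a-b|^2,\qquad\forall a,b\in\rea^q.
\]
\end{assumption}

\begin{assumption}
\label{ass2}
There is $\nu>0$ such that $|\calg(a)-\calg(b)|\le\nu|a-b|$ for all $a,b\in\rea^q$.
\end{assumption}

Define
\[
F(x):=P[\calg(\eta+x)-\calg(\eta)],\qquad L:=\nu\lambda_{\max}\{P\}.
\]
The two assumptions give, respectively,
\begin{equation}
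\label{sector}
x^\top F(x)\ge\rho|x|^2,\qquad |F(x)|\le L|x|.
\end{equation}
In \cite{OGN} Assumption \ref{ass1} is ensured through Demidovich's Jacobian test \cite{PAV}, whose proof we include.

\begin{lemma}
\label{lem1}
Let $J:=(\partial\calg_i/\partial\eta_j)_{ij}$. If $PJ+J^\top P\ge\rho_JI_q$ everywhere, with $\rho_J>0$, then Assumption \ref{ass1} holds with $\rho=\rho_J/2$.
\end{lemma}

\begin{proof}
With $x=a-b$ we have $x^\top P[\calg(a)-\calg(b)]=\int_0^1x^\top PJ(b+sx)x\,ds\ge\frac{\rho_J}{2}|x|^2$.
\end{proof}

\begin{remark}
\label{rem1}
On three points the printed statements of \cite{OGN} differ from what their proofs use, and we follow the proofs. First, the norm that does not increase in CT is the one weighted by the inverse of the adaptation gain. Second, \cite{OGN} denotes $\rho$ and $\rho_J$ by the same letter, and the DT gain must be tuned with $\rho$. Third, the test of Lemma \ref{lem1} involves $J$, while the notation of \cite{OGN} defines the Jacobian as $J^\top$. Subsection \ref{sec52} shows that each of the other readings makes the theorem false.
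\end{remark}

\section{Generation of the Scalar Regression via DREM}
\label{sec3}

The construction below is that of \cite{OGN}, which uses the regressor extension of \cite{KRE}.

\begin{proposition}
\label{pro1}
Consider the NPRE \eqref{npre}. Fix $\lambda>0$ and $0<\alpha<1$. Starting from $Y(0)=0$ and $\Phi(0)=0$, let
\[
\dot Y=-\lambda Y+\Omega^\top y,\qquad\dot\Phi=-\lambda\Phi+\Omega^\top\Omega
\]
in CT, and
\[
Y(k+1)=-\alpha Y(k)+\Omega^\top(k)y(k),\qquad\Phi(k+1)=-\alpha\Phi(k)+\Omega^\top(k)\Omega(k)
\]
in DT. Then $\caly:=C\adj\{\Phi\}Y$ and $\Delta:=\det\{\Phi\}$ satisfy
\begin{equation}
\label{scalar}
\caly=\Delta\calg(\eta).
\end{equation}
\end{proposition}

\begin{proof}
The signal $Y-\Phi\calw(\eta)$ starts at zero and obeys the unforced filter equation, so it is identically zero. Multiply it by $C\adj\{\Phi\}$ and use $\adj\{\Phi\}\Phi=\Delta I_p$.
\end{proof}

\section{Convergence Analysis of the Estimators}
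\label{sec4}

In this section $\Delta$ and $\caly$ are any signals satisfying \eqref{scalar}, and $\hat\eta(0)$ is arbitrary. Both estimators are those of \cite{OGN}, unchanged.

\subsection{Continuous-time case}

\begin{proposition}
\label{pro2}
Let Assumption \ref{ass1} hold, fix a matrix $\Gamma>0$, and consider
\begin{equation}
\label{estct}
\dot{\hat\eta}(t)=\Gamma P\Delta(t)[\caly(t)-\Delta(t)\calg(\hat\eta(t))].
\end{equation}
\begin{enumerate}[(i)]
\item The solution exists for all $t\ge0$ and $V:=\te^\top\Gamma^{-1}\te$ is non-increasing. In particular, so is $|\te|$ when $\Gamma$ is a multiple of the identity.
\item If $\Delta\notin\call_2$, then $\te(t)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{scalar} we have $\dot{\te}=-\Delta^2\Gamma F(\te)$, hence
\begin{equation}
\label{lossct}
2\rho\Delta^2|\te|^2\le2\Delta^2\te^\top F(\te)=-\dot V.
\end{equation}
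Thus $V$ does not increase, so the solution is bounded and exists for all time. The integral of the right-hand side of \eqref{lossct} is at most $V(0)$. If the limit of $V$ is positive, then $|\te|$ is bounded away from zero, and therefore $\Delta\in\call_2$.
\end{proof}

\begin{remark}
The argument only needs $x^\top F(x)>0$ for $x\ne0$. Indeed, if $V$ has a positive limit, then $\te$ stays in a compact set that excludes the origin, and on this set $x^\top F(x)$ has a positive minimum. So \emph{strict} monotonicity suffices, without the further conditions on $\Delta$ anticipated in \cite[Remark 8]{OGN}.
\end{remark}

\subsection{Discrete-time case}

\begin{proposition}
\label{pro3}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and consider
\begin{equation}
\label{estdt}
\hat\eta(k+1)=\hat\eta(k)+\gamma P\frac{\Delta(k)}{1+\kappa\Delta^2(k)}[\caly(k)-\Delta(k)\calg(\hat\eta(k))],
\end{equation}
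where $\gamma>0$ and $\kappa>0$ satisfy
\begin{equation}
\label{gain}
\gamma L^2<2\kappa\rho.
\end{equation}
\begin{enumerate}[(i)]
\item The sequence $|\te(k)|$ is non-increasing.
\item If $\Delta\notin\ell_2$, then $\te(k)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h:=\gamma/\kappa$ and $\calt(x):=x-hF(x)$. By \eqref{sector},
\[
|\calt(x)|^2\le(1-2h\rho+h^2L^2)|x|^2=:r^2|x|^2,
\]
where $0\le r<1$ by \eqref{gain}. Put $w_k:=\kappa\Delta^2(k)$. Substituting \eqref{scalar} in \eqref{estdt} and clearing the denominator shows that the new error is a weighted mean:
\begin{equation}
\label{mean}
(1+w_k)\,\te(k+1)=\te(k)+w_k\calt(\te(k)).
\end{equation}
For $e_k:=|\te(k)|$, the triangle inequality gives $(1+w_k)e_{k+1}\le(1+rw_k)e_k$. This proves (i), and it can be rearranged as
\begin{equation}
\label{lossdt}
w_k\,(e_{k+1}-re_k)\le e_k-e_{k+1}.
\end{equation}
The sum of the right-hand side of \eqref{lossdt} is at most $e_0$. If the limit $m$ of $e_k$ is positive, then $e_{k+1}-re_k\to(1-r)m>0$, and therefore $\sum_kw_k<\infty$, that is, $\Delta\in\ell_2$.
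\end{proof}

The four properties of \cite[Proposition 4]{OGN} are special cases.

\begin{corollary}
\label{cor1}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and tune \eqref{estdt} so that $\gamma>0$ and
\begin{equation}
\label{oldgain}
\sigma:=2\gamma\rho-\gamma^2L^2>0,\qquad\kappa\ge\max\{1,\sigma\}.
\end{equation}
\begin{enumerate}[{\bf P1}]
\item The sequence $|\te(k)|$ is non-increasing.
\item If $\prod_{k=0}^\infty\frac{1+(\kappa-\sigma)\Delta^2(k)}{1+\kappa\Delta^2(k)}=0$, then $\te(k)\to0$.
\item If $\Delta(k)$ has a nonzero limit, then $\te(k)\to0$.
\item If $L\le\rho$, $|\gamma L^2-\rho|\le\sqrt{\rho^2-L^2}$ and $\Delta\notin\ell_2$, then $\te(k)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
From \eqref{oldgain} we get $\gamma L^2<2\rho\le2\kappa\rho$, so Proposition \ref{pro3} applies. Each hypothesis in {\bf P2}--{\bf P4} implies $\Delta\notin\ell_2$. This is evident for {\bf P3} and {\bf P4}. In {\bf P2}, since $\sigma\le\kappa$, the $k$-th factor is at least $1/(1+\kappa\Delta^2(k))\ge e^{-\kappa\Delta^2(k)}$.
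\end{proof}

\begin{remark}
The first two conditions of {\bf P4}, whose restrictiveness is noted in \cite[Remark 9]{OGN}, were not used. In fact they exclude every nonlinear example. By \eqref{sector}, $|F(x)-\rho x|^2\le(L^2-\rho^2)|x|^2$, so $L\le\rho$ forces $\calg$ to be affine. Under \eqref{oldgain} they could also be removed by extending the proof in \cite{OGN}, showing that the product in {\bf P2} vanishes whenever $\Delta\notin\ell_2$. Identity \eqref{mean} makes both that step and the preceding Lyapunov expansion unnecessary.
\end{remark}

\begin{remark}
No information on the rate is lost. Under \eqref{oldgain} we have $\kappa r^2=\kappa-2\gamma\rho+\gamma^2L^2/\kappa\le\kappa-\sigma$. By convexity of the square,
\[
e_{k+1}^2\le\Big(\frac{1+rw_k}{1+w_k}\Big)^2e_k^2\le\frac{1+r^2w_k}{1+w_k}\,e_k^2\le\frac{1+(\kappa-\sigma)\Delta^2(k)}{1+\kappa\Delta^2(k)}\,e_k^2,
\]
which is the bound \cite[(27)]{OGN}.
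\end{remark}

\section{Sharpness of the Statement}
\label{sec5}

All examples have $\calg(\eta)=A\eta$, and all can be generated by Proposition \ref{pro1}. To see this, take $p=q+1$, $\calw(\eta)=\col(A\eta,0)$, $C=[I_q\ \ 0]$ and $\Omega=\omega I_p$ with $\omega$ scalar. In DT, any nonnegative sequence $\Delta$ with $\Delta(0)=0$ is produced by $\omega^2(k)=\Delta^{1/p}(k+1)+\alpha\Delta^{1/p}(k)$. In CT we take $\omega=1$. Then $\Delta(t)=[(1-e^{-\lambda t})/\lambda]^p$ is not in $\call_2$, and
\[
\te(t)=e^{-\tau(t)\Gamma PA}\,\te(0),\qquad\tau(t):=\int_0^t\Delta^2(s)ds,
\]
with $\tau$ strictly increasing and unbounded.

\subsection{The range of the discrete-time gains}

No condition on $(\gamma,\kappa,\rho,L)$ weaker than \eqref{gain} ensures the conclusion of Proposition \ref{pro3}.

\begin{proposition}
\label{pro4}
Let $0<\rho\le L$ and $\gamma,\kappa>0$ satisfy $\gamma L^2\ge2\kappa\rho$. There is an NPRE satisfying Assumptions \ref{ass1} and \ref{ass2} with these constants, and with $\Delta\notin\ell_2$, for which \eqref{estdt} gives $|\te(k)|^2\ge\frac12|\te(0)|^2$ for all $k$.
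\end{proposition}

\begin{proof}
Take $P=I_2$, $\nu=L$ and $A=\left[\begin{smallmatrix}\rho&-b\\ b&\rho\end{smallmatrix}\right]$ with $b=\sqrt{L^2-\rho^2}$. In the notation of the proof of Proposition \ref{pro3}, choose $w_0=0$ and $w_k=2\rho h3^k$ for $k\ge1$, and put $s_k:=hw_k/(1+w_k)$. Then $e_{k+1}^2=(1-2\rho s_k+L^2s_k^2)e_k^2$. Since $L^2\ge2\rho/h$, for $k\ge1$ this factor is at least
\[
1-2\rho s_k\Big(1-\frac{s_k}{h}\Big)=1-\frac{2\rho hw_k}{(1+w_k)^2}\ge1-3^{-k}.
\]
Finally, $e_1=e_0$ and $\prod_{k\ge1}(1-3^{-k})\ge1-\sum_{k\ge1}3^{-k}=\frac12$.
\end{proof}

\subsection{The three readings of Remark \ref{rem1}}
\label{sec52}

\begin{enumerate}[{\bf E1}]
\item \emph{The Euclidean norm can grow in CT.} Let $P=I_2$, $A=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$, $\Gamma=\diag\{1,9\}$ and $\te(0)=\col(-2,1)$. Then $A+A^\top=2I_2$, but at $\tau=0$ we have
\[
\frac{d}{d\tau}|\te|^2=-2\te^\top(0)\Gamma A\te(0)=6>0.
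\]

\item \emph{The constant $\rho_J$ cannot replace $\rho$ in Corollary \ref{cor1}.} Let $q=1$ and $A=P=\nu=1$, so that $\rho_J=2$. Take $\gamma=18/5$, $\kappa=3/2$ and $\Delta(k)=2$ for $k\ge1$. With $\rho_J$ in place of $\rho$ we get $\sigma=36/25$, and \eqref{oldgain} and all the hypotheses of {\bf P2}--{\bf P4} hold. Yet $\te(k+1)=-\frac{37}{35}\te(k)$ for $k\ge1$, so all four conclusions fail.

\item \emph{The Jacobian cannot be transposed.} Let $P=\diag\{1,9\}$, $A=\left[\begin{smallmatrix}1&0\\3&1\end{smallmatrix}\right]$ and $\Gamma=\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]$. Then $PA^\top+AP=\left[\begin{smallmatrix}2&3\\3&18\end{smallmatrix}\right]>0$. However, $\Gamma PA$ has eigenvalues $-4\pm\sqrt7<0$, so every nonzero CT error diverges.
\end{enumerate}

\begin{remark}
Apart from \eqref{gain}, the proof of Corollary \ref{cor1} uses only $\sigma\le\kappa$. Hence, if $\rho_J$ is nevertheless put in place of $\rho$ in its statement, {\bf P1}--{\bf P4} remain true whenever \eqref{gain} holds. This is automatic for $\kappa\ge2$, because $\sigma>0$ then means $\gamma L^2<4\rho$. When \eqref{gain} fails, the example of Proposition \ref{pro4} violates {\bf P2}, whose factors tend to $1-\sigma/\kappa<1$.
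\end{remark}

\section{Conclusions}
\label{sec6}

The convergence theorem of \cite{OGN} follows from the two inequalities \eqref{lossct} and \eqref{lossdt}. Each says that an error which stays away from zero must eventually decrease at a rate at least proportional to $\Delta^2$, and this is possible only if the total excitation is finite. In DT the inequality is the triangle inequality for the weighted mean \eqref{mean}. It yields the same criterion $\Delta\notin\ell_2$ as for linear regressions, on the sharp range of gains \eqref{gain}.

\begin{thebibliography}{99}

\bibitem{ARA}
S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, \emph{IEEE Trans. Automatic Control}, vol. 62, no. 7, pp. 3546--3550, 2017. arXiv:1509.02763.

\bibitem{DOT}
W. G. Dotson, An iterative process for nonlinear monotonic nonexpansive operators in Hilbert space, \emph{Math. Comp.}, vol. 32, pp. 223--225, 1978.

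\bibitem{GLA}
A. Glushchenko and K. Lastochkin, Monotonous parameter estimation of one class of nonlinearly parameterized regressions without overparameterization, arXiv:2212.12184.

\bibitem{KRA}
M. A. Krasnosel'ski\u{\i}, Two remarks on the method of successive approximations, \emph{Uspekhi Mat. Nauk}, vol. 10, no. 1, pp. 123--127, 1955.

\bibitem{KRE}
G. Kreisselmeier, Adaptive observers with exponential rate of convergence, \emph{IEEE Trans. Automatic Control}, vol. 22, no. 1, pp. 2--8, 1977.

\bibitem{MAN}
W. R. Mann, Mean value methods in iteration, \emph{Proc. Amer. Math. Soc.}, vol. 4, pp. 506--510, 1953.

\bibitem{OAP}
R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi and A. Bobtsov, New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases, \emph{IEEE Trans. Automatic Control}, vol. 66, 2021. arXiv:1908.05125.

\bibitem{OGN}
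R. Ortega, V. Gromov, E. Nu\~no, A. Pyrkin and J. G. Romero, Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: Application to system identification and adaptive control, arXiv:1910.08016, 2019.

\bibitem{OGNj}
R. Ortega, V. Gromov, E. Nu\~no, A. Pyrkin and J. G. Romero, Parameter estimation of nonlinearly parameterized regressions without overparameterization: Application to adaptive control, \emph{Automatica}, vol. 127, 109544, 2021.

\bibitem{ORA}
R. Ortega, J. G. Romero and S. Aranovskiy, A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor, \emph{Systems \& Control Letters}, vol. 169, 105377, 2022. arXiv:2205.00099.

\bibitem{PAV}
A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer, Convergent dynamics, a tribute to Boris Pavlovich Demidovich, \emph{Systems \& Control Letters}, vol. 52, pp. 257--261, 2004.

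\bibitem{ZAR}
E. H. Zarantonello, \emph{Solving Functional Equations by Contractive Averaging}, Technical Report 160, U.S. Army Mathematics Research Center, Madison, Wisconsin, 1960.

\end{thebibliography}

\end{document}
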